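# Delayed Transversality for Safe Stabilization of Time-Delay Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ren, Jungers and Dimarogonas merge control Lyapunov and barrier functionals into a sliding surface functional, assuming that the input acts on its derivative at every history. We weaken this transversality condition for systems with unconstrained input whose input matrix contains finitely many known discrete delays and, possibly, distributed delays. The new condition also counts the directions that earlier inputs create through the delayed state. Given a Lipschitz safety feedback and a proper functional satisfying this condition, we construct a time-varying feedback that preserves safety and, after a fixed preparation time, enforces the sliding mode reaching law up to any prescribed positive tolerance. If the functional vanishes exactly at the origin, semi-global asymptotic stability follows, with bounded input when a local stabilizer exists. On every bounded connected safe region, such a functional exists for an open and dense set of smooth nowhere vanishing input matrices with at least one discrete delay. For these matrices, a safety feedback alone guarantees safe stabilizability, whatever the drift, the state dimension and the number of inputs. An example shows that this generic statement fails for single-input systems without delay.

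## 1. Introduction

A safety-critical system has to approach its target without leaving a prescribed set. Control Lyapunov functions (CLFs) certify the first requirement and control barrier functions (CBFs) the second [2], but the two may demand conflicting inputs. Recent universal formulas [3, 4] assume that the two certificates are compatible. Likewise, the merging theory in [5] requires a weighted combination of them to admit a pointwise decrease.

For time-delay systems, Razumikhin-type and Krasovskii-type certificates are developed in [1]; see also [6]. The main result of [1], its Theorem 8, merges them into a sliding surface functional $\mathbf U$ and enforces the reaching law $\dot{\mathbf U}=-\mathrm K\,\mathrm{sgn}(\mathbf U)$. It assumes that the coefficient $\mathbf G$ of the input in $\dot{\mathbf U}$ never vanishes, as does the extension to interconnected systems in [7]. This assumption is severe. For a smooth, proper, positive definite function $\mathbf U$, it rules out bounded obstacles and full-rank underactuation, even when imposed only away from the origin (Remark 1).

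In the delay-free case, Lie brackets of the input fields can replace transversality [8, 9], also in the presence of obstacles or drift [10, 11]. A single input field has no such brackets. Delays change this picture: a driftless single-input delay system can be accessible [12, 13], and a related mechanism appears in the Hörmander condition for delayed stochastic equations [14]. Those works concern accessibility and smoothness of densities. Here we use the mechanism for feedback design under state constraints.

Our first contribution is a sliding mode theorem under *delayed transversality* (Theorems 3 and 4). It concerns input matrices with known discrete delays and distributed delays, and it requires unconstrained inputs, a proper $\mathbf U$ and a Lipschitz safety feedback. The controller injects short probes, each of which nearly undoes itself. Later a probe reappears in the delayed argument of the input matrix and changes the input direction, and the controller uses that moment to decrease $\mathbf U$. A non-resonant schedule keeps the probes from interfering with each other. No compatibility between a CLF and a CBF is assumed.

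Our second contribution is that the condition can generically be met (Theorem 5 and Corollary 6). Let the safe region be bounded and connected, and let there be at least one discrete delay. Then an open and dense set of smooth nowhere vanishing input matrices admits a suitable $\mathbf U$. This holds even for one input, and the set does not depend on the drift.

Inputs that retrace their path, combined with a damping feedback, go back to Coron [15]; see also Pomet [16]. The genericity theorem is a single-field, delayed counterpart of Lobry's theorem on pairs of vector fields [17].

Section 2 formulates the problem and Section 3 introduces delayed transversality. The controller is designed in Section 4, and genericity is proved in Section 5. Sections 6 and 7 contain examples and conclusions.

## 2. Problem Formulation

We write $|\cdot|$ for the Euclidean norm and $\mathbb R^+=[0,\infty)$. For $A\subseteq\mathbb R^n$, let $\mathcal C(A)$ be the set of continuous maps $[-\Delta,0]\to A$, with the supremum norm $\|\cdot\|$, and let $x_t(\theta)=x(t+\theta)$. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual ones, and smooth means $C^\infty$.

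Consider
$$\dot x(t)=f(x_t)+g(x_t)u(t),\qquad x_0=\xi,\qquad u(t)\in\mathbb R^m. \tag{1}$$
The drift $f$ is any functional that is Lipschitz on bounded sets and satisfies $f(0)=0$. The input matrix has the form
$$g(\phi)=\gamma\big(\phi(0),\phi(-\tau_1),\dots,\phi(-\tau_p),\eta(\phi)\big), \tag{2}$$
where $0=\tau_0<\tau_1<\dots<\tau_p\le\Delta$ and $\gamma:\mathbb R^{n(p+1)+q}\to\mathbb R^{n\times m}$ is locally Lipschitz. The cases $p=0$ and $q=0$ are allowed.

The functional $\eta$ is Lipschitz on bounded sets and *slow*: for every $R$ there is $M_R$ such that $t\mapsto\eta(x_t)$ is $M_R$-Lipschitz whenever $x$ is continuous and bounded by $R$. Distributed delays $\int_{-\Delta}^0 a(\theta,\phi(\theta))\,d\theta$ with $a\in C^1$ are slow.

The safe region is an open set $\Omega\ni0$, the interior of the safe set. Given a compact $\mathbb X_0\subset\Omega$, a controller achieves *safe stabilization on $\mathbb X_0$* if there is $\beta\in\mathcal{KL}$ such that
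$$x(t)\in\Omega,\qquad |x(t)|\le\beta(\|\xi\|,t)\qquad\text{for all } t\ge0,\ \xi\in\mathcal C(\mathbb X_0). \tag{3}$$
Barrier and Lyapunov certificates enter only through the following two separate assumptions.

**Assumption 1 (safety feedback).** There is $k_{\mathsf b}:\mathcal C(\Omega)\to\mathbb R^m$ with $k_{\mathsf b}(0)=0$ that is Lipschitz on $\mathcal C(A)$ for each compact $A\subset\Omega$. For every compact $\mathbb X_0\subset\Omega$ and $\bar t\ge0$, the solutions $\bar x$ of (1) with $u=k_{\mathsf b}(\bar x_t)$ and $\xi\in\mathcal C(\mathbb X_0)$ exist on $[0,\bar t]$ and stay in one compact subset of $\Omega$.

Suppose that $\Omega=\{h>0\}$ is bounded, with $h\in C^1$. By comparison, the last property holds for any Lipschitz feedback enforcing $\dot h\ge-\alpha(h)$, where $\alpha$ is locally Lipschitz and $\alpha(0)=0$; compare [1, Theorem 4]. The normalization $k_{\mathsf b}(0)=0$ can be arranged by a cutoff near $\phi=0$.

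**Assumption 2 (local stabilizer).** There are a continuous functional $k_{\mathsf s}$, $r_{\mathsf s}>0$ and $\beta_{\mathsf s}\in\mathcal{KL}$ such that all solutions with $u=k_{\mathsf s}(x_t)$ and $\|\xi\|\le r_{\mathsf s}$ exist for $t\ge0$ and satisfy $|x(t)|\le\beta_{\mathsf s}(\|\xi\|,t)$.

This is the local part of the conclusion of the CLF designs in [1, Theorems 3 and 5]. It is needed only in the statements that mention it.

Let $\mathbb W(A)$ be the closure of $\eta(\mathcal C(A))$, which is compact for bounded $A$. Put
$$\mathbb Y=\Omega\times\mathbb W(\Omega),\qquad y(t)=(x(t),\eta(x_t)).$$
A *sliding surface functional* is a continuous map $\mathbf U:\mathbb Y\to\mathbb R^+$, evaluated along $y(t)$. A signed functional is replaced by its absolute value. We call $\mathbf U$ *proper* if, for each $c$, the set $\{x:\mathbf U(x,w)\le c\text{ for some }w\}$ lies in a compact subset of $\Omega$.

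Razumikhin-type functions depend on $x$ alone. For Krasovskii-type functionals, the integral terms are included in $\eta$. In this notation, the transversality condition of [1] says that $\mathbf G=\partial_x\mathbf U\,g$ never vanishes.

**Remark 1.** Let $\mathbf U=\mathbf U(x)$ be $C^2$, proper and positive definite, and suppose that $\mathbf G(\phi)\ne0$ whenever $\phi(0)\ne0$. Two classical obstructions apply.

First, the origin is the only critical point of $\mathbf U$, so the gradient flow shows that $\Omega$ is contractible; compare [18].

Second, suppose that $g(0)$ has rank $m<n$. Near the origin there is a continuous unit field $\nu(x)$ orthogonal to the columns of $g$ at the constant history $x$. Since $\mathbf G\neq0$, the fields $\nabla\mathbf U$ and $\nu$ are never antiparallel on a small sphere, so $\nabla\mathbf U$ has degree $0$ there. But its degree at an isolated minimum is $1$ [19], a contradiction. $\square$

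## 3. Delayed Transversality

### 3.1. The Lifted System

Fix a finite set $\Theta\subset(0,\infty)$ of probing lags, possibly empty, and define
$$\Theta_0=\Theta\cup\{0\},\qquad \Lambda=\{\theta+\tau_k:\theta\in\Theta_0,\ 0\le k\le p\}.$$
A *configuration* is a tuple $z=(z_\lambda)_{\lambda\in\Lambda}$ with $z_\lambda=(x^\lambda,w^\lambda)\in\mathbb R^{n+q}$, normed by $\max_\lambda|z_\lambda|$. The component $z_\lambda$ stands for $y(t-\lambda)$.

For $\theta\in\Theta_0$ and $v\in\mathbb R^m$, let $X_\theta(z)v$ be the vector whose $x^\theta$-component is
$$\gamma(x^\theta,x^{\theta+\tau_1},\dots,x^{\theta+\tau_p},w^\theta)\,v$$
and whose other components vanish. The *lifted system* is
$$\frac{dz}{ds}=\sum_{\theta\in\Theta_0}X_\theta(z)\,v_\theta. \tag{4}$$
Extended systems of this kind underlie the accessibility theory in [12, 13]. System (4) is triangular: for each $\theta$, the components with $\lambda\ge\theta$ form a closed subsystem, driven by the inputs with index at least $\theta$.

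**Definition 1.** The functional $\mathbf U$ is *$\Theta$-transversal* if the following holds for every $z\in\mathbb Y^\Lambda$ with $\mathbf U(z_0)>0$ and every $a>0$. There are piecewise constant inputs $v_\theta:[0,1]\to\mathbb R^m$, bounded by $a$, for which the solution of (4) from $z$ stays in $\mathbb Y^\Lambda$ and satisfies $\mathbf U(z_0(1))<\mathbf U(z_0)$.

**Definition 2.** A smooth $\gamma$ satisfies the *$\Theta$-rank condition* if, at every $z\in\mathbb Y^\Lambda$, the $x^0$-components of the columns of the $X_\theta$, $\theta\in\Theta_0$, and of their iterated Lie brackets span $\mathbb R^n$.

Neither definition involves the drift. Where $\partial_x\mathbf U$ exists, write
$$\mathbf G(z)=\partial_x\mathbf U(z_0)\,\gamma(x^0,x^{\tau_1},\dots,x^{\tau_p},w^0).$$

**Proposition 1.** *In (i) and (ii), let $\mathbf U$ be $C^1$ in $x$ wherever it is positive.*

*(i) If $\mathbf G(z)\ne0$ whenever $\mathbf U(z_0)>0$, then $\mathbf U$ is $\varnothing$-transversal.*

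*(ii) Let $\gamma$ be smooth, $\bar v\in\mathbb R^m$ and $X=\sum_{\theta\in\Theta}X_\theta\bar v$. Then $\mathbf U$ is $\Theta$-transversal if, for all $z\in\mathbb Y^\Lambda$,*
$$\mathbf U(z_0)>0\ \Longrightarrow\ L_X^k\mathbf G(z)\ne0\ \text{ for some }k\ge0. \tag{5}$$

*(iii) Under the $\Theta$-rank condition, $\mathbf U$ is $\Theta$-transversal if and only if no function $\mathbf U(\cdot,w)$ has a local minimum with positive value. If $\Omega$ is also connected, there is a proper $\Theta$-transversal $\mathbf U=\mathbf U(x)$ that vanishes exactly at $x=0$.*

**Proof.** (i) Apply a small positive multiple of $-\mathbf G(z)^\top$ as $v_0$.

(ii) The flow of $X$ fixes $z_0$, so the Lie derivatives in (5) exist. By (5), this flow reaches a point with $\mathbf G\ne0$ in arbitrarily short time. Proceed from there as in (i), and rescale time to $[0,1]$.

(iii) Necessity holds because small inputs cause small displacements and leave $w^0$ fixed.

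For sufficiency, choose brackets $Y_1,\dots,Y_n$ whose $x^0$-components are independent at $z$. We use the commutator construction from the proof of the Chow–Rashevskii theorem [20, Section 2.1]. It gives local $C^1$ maps $(s,z)\mapsto\psi^k_s(z)$ with $\psi_0^k=\mathrm{id}$ and $\partial_s\psi_s^k|_{s=0}=Y_k$. Each $\psi^k_s$ is a concatenation of forward and backward flows of columns, whose total duration tends to $0$ with $s$.

The $x^0$-component of $\psi^n_{s_n}\circ\dots\circ\psi^1_{s_1}(z)$ has invertible derivative at $(s_1,\dots,s_n)=0$. Hence, for each $a>0$, the values $x^0(1)$ reachable with inputs bounded by $a$ contain a neighborhood of $x^0$. One of these values decreases $\mathbf U$.

For the last claim, let $d(x)$ be the distance from $x$ to $\mathbb R^n\setminus\Omega$, with $1/\infty=0$. We use a variant of the quasihyperbolic distance [21]:
$$\mathbf U(x)=\inf_\chi\int_0^1\Big(1+\frac1{d(\chi(s))}\Big)|\chi'(s)|\,ds,$$
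where $\chi$ ranges over piecewise $C^1$ paths in $\Omega$ from $0$ to $x$. This function is finite and locally Lipschitz. It satisfies $\mathbf U(x)\ge|x|$ and, if $\Omega\ne\mathbb R^n$, also $\mathbf U(x)\ge\ln(d(0)/d(x))$. So it is proper.

Let $0<r<\min\{|x|,d(x)\}$. A path of cost below $\mathbf U(x)+r/2$ meets the sphere of radius $r$ about $x$ at some point $x'$, and its remaining part costs at least $r$. Thus $\mathbf U(x')<\mathbf U(x)$, and no $x\neq0$ is a local minimum. $\blacksquare$

Item (i) is the condition of [1], required only off the sliding surface and with $w$ treated as an independent variable.

### 3.2. Descent Cycles

The inputs in Definition 1 depend on $z$. But $v_\theta$ has to be applied $\theta$ time units before $z_0$ is known. The next lemma removes this causality problem by making the earlier inputs independent of $z$.

**Definition 3.** Let $Q\subset\mathbb Y^\Lambda$ be compact and $\epsilon,\rho>0$. A *descent cycle* for $(Q,\epsilon,\rho)$ consists of:

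- piecewise constant *probes* $\pi_\theta:[0,1]\to\mathbb R^m$, $\theta\in\Theta$;
- finitely many *responses* $v^\ell(s,z)$, each either a piecewise constant function of $s$ or a locally Lipschitz function of $z$;
- a *decrement* $\mu\in(0,\epsilon]$.

For all $z\in Q$ and all $\ell$, the solution $z^\ell$ of (4) from $z$, with $v_\theta=\pi_\theta$ and $v_0=v^\ell$, must stay in $\mathbb Y^\Lambda$ on $[0,1]$ and satisfy
$$|z^\ell_\lambda(s)-z_\lambda|\le\rho\quad(\lambda\in\Lambda),\qquad\quad z^\ell_\theta(1)=z_\theta\quad(\theta\in\Theta), \tag{6}$$
$$\mathbf U(z_0)\ge\epsilon\ \Longrightarrow\ \min_\ell\mathbf U(z_0^\ell(1))\le\mathbf U(z_0)-\mu. \tag{7}$$

**Lemma 2.** *If $\mathbf U$ is $\Theta$-transversal, then a descent cycle exists for every $(Q,\epsilon,\rho)$. In the setting of (5), if $\partial_x\mathbf U$ is locally Lipschitz on $\mathbb Y$, one response suffices: for all small $a>0$ one can take*
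$$\pi_\theta(s)=a\bar v\,\mathrm{sgn}(1-2s),\qquad v^1(s,z)=-a\,\mathbf G(z)^\top. \tag{8}$$

**Proof.** Let $Q_\epsilon=\{z\in Q:\mathbf U(z_0)\ge\epsilon\}$. If this compact set is empty, zero inputs form a descent cycle. Otherwise, choose $a$ so small that all solutions from $Q$ with inputs bounded by $a$ stay in $\mathbb Y^\Lambda$ and move by at most $\rho$ on $[0,1]$.

Definition 1 provides such an input for each $z\in Q_\epsilon$, and the strict decrease persists near $z$. Hence there are finitely many inputs $v^{(1)},\dots,v^{(N)}$ such that, at each point of $Q_\epsilon$, one of them decreases $\mathbf U$.

We first build the cycle on $[0,2N]$. For $\ell=1,\dots,N$ and $0\le s<1$, set
$$\pi_\theta(2\ell-2+s)=v^{(\ell)}_\theta(s),\qquad \pi_\theta(2\ell-1+s)=-v^{(\ell)}_\theta(1-s).$$
Let $v^\ell(2\ell-2+s)=v_0^{(\ell)}(s)$, and let $v^\ell=0$ elsewhere.

By triangularity, the components with $\lambda>0$ do not depend on the response. They retrace each excursion and return to their initial values at every even time. The component $z_0$ moves only during $[2\ell-2,2\ell-1]$, exactly as it does under $v^{(\ell)}$. Compressing time to $[0,1]$ and multiplying all inputs by $2N$ gives (6). The function $\mathbf U(z_0)-\min_\ell\mathbf U(z_0^\ell(1))$ is continuous and positive on $Q_\epsilon$, which gives (7).

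For (8), property (6) holds for small $a$ by the same retracing argument. Moreover,
$$\mathbf U(z_0^1(1))-\mathbf U(z_0)=-a\int_0^1|\mathbf G(z^1(s))|^2\,ds.$$
If the integral vanishes, then the response is zero and $z^1(s)=\exp(asX)z$ for $s\le1/2$. Since $\mathbf G$ vanishes along this curve, all $L_X^k\mathbf G(z)$ vanish. By (5), this cannot happen on $Q_\epsilon$, and compactness again gives (7). $\blacksquare$

## 4. Sliding Mode Control under Delayed Transversality

### 4.1. Feedback Control Design

Put $t_0=\max\Lambda$, and let $Z(t)=(y(t-\lambda))_{\lambda\in\Lambda}$ for $t\ge t_0$. The controller is specified by times $t_0<t_1<\cdots$ tending to infinity, together with a descent cycle $(\pi^j_\theta,v^{j,\ell})$ and a width $\delta^j>0$ for each $j$. We require the *windows*
$$I_{j,\lambda}=[\,t_j-\lambda,\ t_j-\lambda+\delta^j\,],\qquad j\ge0,\ \lambda\in\Lambda, \tag{9}$$
to be pairwise disjoint. Let $\ell_j$ be the least index minimizing $\mathbf U(z_0^\ell(1))$ for the initial configuration $z=Z(t_j)$. The control law is
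$$u(t)=k_{\mathsf b}(x_t)+\tilde u(t),\qquad
\tilde u(t)=\begin{cases}\dfrac1{\delta^j}\,\pi^j_\theta\Big(\dfrac{t-t_j+\theta}{\delta^j}\Big),&t\in I_{j,\theta},\ \theta\in\Theta,\\[2ex] \dfrac1{\delta^j}\,v^{j,\ell_j}\Big(\dfrac{t-t_j}{\delta^j},Z(t)\Big),&t\in I_{j,0},\\[2ex] 0,&\text{otherwise.}\end{cases} \tag{10}$$
This law is causal. With the cycle (8), it is in closed form and involves no minimization.

**Theorem 3.** *Consider (1)–(2) under Assumption 1, and let $\mathbf U$ be proper and $\Theta$-transversal. Let $\mathbb X_0\subset\Omega$ be compact, $\mathrm K>0$, and $\varepsilon:\mathbb R^+\to(0,1]$ nonincreasing. The data in (10) can be chosen so that, for all $\xi\in\mathcal C(\mathbb X_0)$:*

*(i) the solution exists for all $t\ge0$ and stays in a compact set $\mathbb K\subset\Omega$ that is independent of $\xi$, $\mathrm K$ and $\varepsilon$;*

*(ii) $|x(t)-\bar x(t)|\le\varepsilon(0)$ on $[0,t_0]$, where $\bar x$ is the solution under $k_{\mathsf b}$ alone;*

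*(iii) for all $t\ge t_0$,*
$$\mathbf U(y(t))\le\max\{\mathbf U(y(t_0))-\mathrm K(t-t_0),\,0\}+\varepsilon(t). \tag{11}$$

*If $\varepsilon$ is constant, then one cycle, one width and equally spaced times suffice, and $u$ is bounded uniformly in $t$ and $\xi$.*

**Proof.** We choose the parameters, estimate the motion in a single window, and then treat the intervals $[0,t_0]$ and $[t_0,\infty)$.

***Part 1: constants.*** Let $\mathbb K_0\subset\Omega$ be a compact set containing $0$, $\mathbb X_0$ and all solutions $\bar x$ from $\mathcal C(\mathbb X_0)$ up to time $t_0$. Let $c$ be the maximum of $\mathbf U$ on $\mathbb K_0\times\mathbb W(\mathbb K_0)$. By properness, there is a compact $\mathbb K\subset\Omega$ whose interior contains $\mathbb K_0$ and every $x$ with $\mathbf U(x,w)\le c+2$ for some $w$.

Choose $\bar\rho>0$ so that the closed $\bar\rho$-neighborhood $\mathbb K'$ of $\mathbb K$ lies in $\Omega$. Put
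$$Q=(\mathbb K\times\mathbb W(\mathbb K))^\Lambda,\qquad Q'=(\mathbb K'\times\mathbb W(\mathbb K))^\Lambda.$$
Let $\omega$ be a nondecreasing modulus of continuity of $\mathbf U$ on $\mathbb K'\times\mathbb W(\mathbb K)$. Let $L$ be a Lipschitz constant on $\mathcal C(\mathbb K)$ for both $\eta$ and $F=f+gk_{\mathsf b}$. Since $\eta$ is slow, there is $M\ge1$, independent of $\tilde u$, such that
$$\big|\dot y(t)-(g(x_t)\tilde u(t),0)\big|\le M \tag{12}$$
almost everywhere, as long as $x$ stays in $\mathbb K$.

The function $\hat\varepsilon(t)=\inf_{s\ge0}\{\varepsilon(t+s)/4+\mathrm Ks\}$ is positive, nonincreasing, $\mathrm K$-Lipschitz and at most $\varepsilon(t)/4$. For $i=0,1,\dots$, put $\epsilon_i=\hat\varepsilon(t_0+i+2)$ and make the following choices in order, keeping $\rho_i$ and $\sigma_i$ nonincreasing in $i$.

1. Take $\rho_i\in(0,\bar\rho]$ with $\omega(3\rho_i)\le\epsilon_i$. For $i=0$, require also that $r_0:=2\rho_0e^{Lt_0}$ satisfy $r_0\le\varepsilon(0)$ and $\omega((1+L)r_0)\le1$.
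2. Take a descent cycle for $(Q,\epsilon_i,\rho_i)$, with decrement $\mu_i$. Let $L_i$ be a Lipschitz constant in $z\in Q'$ for the right-hand side of (4) under this cycle, valid for all $s$ and $\ell$. Put $C_i=Me^{L_i}$.
3. Take $\sigma_i\in(0,\rho_i]$ with $\omega(\sigma_i)\le\mu_i/2$.
4. Put $T_i=\min\{1,\ \sigma_i/(2M),\ \mu_i/(6\mathrm K)\}$.

***Part 2: the schedule.*** An index $j$ belongs to *stage* $i$ if $t_j\in[t_0+i,t_0+i+1)$. It then uses the $i$-th cycle, and we choose
$$t_{j+1}\in[t_j+T_i/2,\ t_j+T_i]\setminus\{t_k+\lambda-\lambda':k\le j,\ \lambda,\lambda'\in\Lambda\}.$$
Stage $i$ contains at most $n_i=1+2/T_i$ indices, so $t_j\to\infty$. The points $t_j-\lambda$ are distinct and have no finite accumulation point. We can therefore give all indices of stage $i$ a common width $\delta_i$, so small that the windows (9) are disjoint and
$$(t_0+3)\,n_i\,|\Theta_0|\cdot2C_i\delta_i\le\sigma_i/2. \tag{13}$$

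Call $I_{j,\theta}$ *active* if $\theta\in\Theta_0$, and *probing* if $\theta\in\Theta$. Assign the *error* $2C_i\delta_i$ to each active window of stage $i$.

Let $j$ be in stage $i$. By disjointness, an active window meeting $[t_j,t_{j+1})$ lies inside this interval. Its index $j'$ satisfies $t_j\le t_{j'}<t_j+1+t_0$. Such indices occupy at most $t_0+3$ stages, none earlier than $i$. By (13), the total error of the active windows in $[t_j,t_{j+1})$ is at most $\sigma_i/2$.

Similarly, the active windows meeting $[0,t_0)$ are probing windows with $t_{j'}<2t_0$. Their total error is at most $\sigma_0/2$.

***Part 3: one window.*** Let $t^*\in(0,\infty]$ be the first time at which $x$ reaches $\partial\mathbb K$. While $x$ stays in $\mathbb K$, we have $Z(t_j)\in Q$, and the closed-loop right-hand side is bounded on bounded time intervals. So the controller is well defined and the solution exists uniquely up to $t^*$. All estimates below concern times $t\le t^*$.

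Fix $j$ in stage $i$ and $\theta\in\Theta_0$. Consider the functions
$$s\mapsto y(t_j-\lambda+\delta_is),\qquad \lambda\in\Lambda,\ \lambda\ge\theta.$$
On $I_{j,\lambda}$, the input $\tilde u$ is the rescaled input $v_\lambda$ of the cycle if $\lambda\in\Theta_0$. By disjointness, it is zero if $\lambda\notin\Theta_0$. By (2) and (12), these functions therefore solve the subsystem $\lambda\ge\theta$ of (4), up to an additive term of norm at most $M\delta_i$.

Complete their initial values to a point of $Q$, and compare them with the corresponding exact solution, which stays in $Q'$. For $\theta>0$, neither the completion nor the response affects this subsystem. By Gronwall's inequality, the two solutions differ by at most $C_i\delta_i$. Together with (6), this gives three facts.

- **(a)** During an active window of stage $i$, $y$ stays within $\rho_i+C_i\delta_i$ of its value at the start of the window.
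- **(b)** The net displacement of $y$ over a complete probing window of stage $i$ is at most $C_i\delta_i$.
- **(c)** $|y(t_j+\delta_i)-\hat z_j|\le C_i\delta_i$, where $\hat z_j=z_0^{\ell_j}(1)$ is computed from $z=Z(t_j)$.

***Part 4: the interval $[0,t_0]$.*** Let $J(t)=\int_0^tg(x_s)\tilde u(s)\,ds$. It is constant between active windows. Within a window of stage $i$, its increments differ from those of $x$ by at most $M\delta_i\le C_i\delta_i$. At any time, at most one window is unfinished. Hence (a), (b) and Part 2 give
$$|J(t)|\le\rho_0+\sigma_0/2\le2\rho_0,\qquad t\le t_0.$$
It follows that $\|x_t-\bar x_t\|\le2\rho_0+L\int_0^t\|x_s-\bar x_s\|\,ds$, and therefore $\|x_t-\bar x_t\|\le r_0$. This is the bound in (ii). It also yields
$$\mathbf U(y(t))\le c+\omega((1+L)r_0)\le c+1,\qquad t\le t_0. \tag{14}$$

***Part 5: the reaching law.*** Let $j$ be in stage $i$, and write $U_j=\mathbf U(y(t_j))$. Outside the active windows, $y$ travels a distance of at most $MT_i\le\sigma_i/2$ during $[t_j,t_{j+1}]$. Add the contributions of $I_{j,0}$, of the completed probing windows, and of at most one unfinished probing window. By (a)–(c) and Part 2,
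$$|y(t)-y(t_j)|\le2\rho_i+\sigma_i\le3\rho_i\quad(t_j\le t\le t_{j+1}),\qquad |y(t_{j+1})-\hat z_j|\le\sigma_i.$$
By (7) and the choice of $\rho_i$ and $\sigma_i$,
$$\mathbf U(y(t))\le U_j+\epsilon_i\ \text{ on }[t_j,t_{j+1}],\qquad U_j\ge\epsilon_i\ \Longrightarrow\ U_{j+1}\le U_j-\mu_i/2. \tag{15}$$

The function $E(t)=\max\{U_0-\mathrm K(t-t_0),0\}+2\hat\varepsilon(t)$ is $3\mathrm K$-Lipschitz. We show by induction that $U_j\le E(t_j)$, which is clear for $j=0$. If $U_j\ge\epsilon_i$, then
$$U_{j+1}\le E(t_j)-3\mathrm KT_i\le E(t_{j+1}).$$
If $U_j<\epsilon_i$, then $U_{j+1}\le2\epsilon_i\le2\hat\varepsilon(t_{j+1})\le E(t_{j+1})$, because $t_{j+1}\le t_0+i+2$.

For $t\in[t_j,t_{j+1}]$, (15) now gives
$$\mathbf U(y(t))\le E(t)+\mu_i/2+\epsilon_i\le E(t)+2\hat\varepsilon(t),$$
which implies (11) up to time $t^*$. With (14), we obtain $\mathbf U(y(t))\le c+2$ up to that time. If $t^*$ were finite, $x(t^*)$ would be interior to $\mathbb K$, a contradiction. Hence $t^*=\infty$, and (i)–(iii) hold.

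If $\varepsilon$ is constant, use the same choices in every stage. Take $t_j=t_0+jT$, where $T\in[T_0/2,T_0]$ is such that no nonzero difference $\lambda-\lambda'$ lies in $T\mathbb Z$. The points $t_j-\lambda$ are then uniformly separated, so one width suffices. The input (10) is bounded by (i). $\blacksquare$

### 4.2. Safe Stabilization

Convergence of $\mathbf U$ to zero gives convergence of the state only if the sliding surface is suitable. We therefore require
$$\mathbf U(x,w)=0\iff x=0. \tag{16}$$

**Theorem 4.** *Let the hypotheses of Theorem 3 and (16) hold.*

*(i) Use (10) with the data for $\varepsilon(t)=\min\{1,\|\xi\|\}e^{-t}$, and with $\tilde u=0$ if $\xi=0$. This controller, whose data depend on $\xi$ only through $\|\xi\|$, achieves safe stabilization on $\mathbb X_0$.*

*(ii) Let Assumption 2 also hold. There are constants $r,\varepsilon>0$ such that the following controller achieves safe stabilization on $\mathbb X_0$: apply (10) until $\|x_t\|\le r$ for the first time, and apply $k_{\mathsf s}(x_t)$ afterwards. Its data do not depend on $\xi$, and its input is uniformly bounded.*

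**Proof.** We keep the constants $c$, $L$ and the set $\mathbb K$ from the preceding proof. None of them depends on $\varepsilon$. By (16) and compactness, there are $\alpha_1,\alpha_2\in\mathcal K_\infty$ with
$$\alpha_1(|x|)\le\mathbf U(x,w)\le\alpha_2(|x|)\quad\text{on }\mathbb K\times\mathbb W(\mathbb K).$$
Put $R=\max_{x\in\mathbb K}|x|$ and $s=\|\xi\|$.

(i) If $\xi=0$, then $x\equiv0$. Otherwise, safety follows from Theorem 3(i). Since $F(0)=0$, we have $|\bar x(t)|\le se^{Lt}$ on $[0,t_0]$. Theorem 3(ii) gives $|x(t)|\le Ds$ on this interval, where $D=e^{Lt_0}+1$.

Let $\bar a=\alpha_2(DR)$. For $0\le a\le\bar a$ and $t\ge0$, we have $\max\{a-\mathrm Kt,0\}\le ae^{-\mathrm Kt/\bar a}$. Thus (11) implies (3) with
$$\beta(s,t)=Dse^{t_0-t}+\alpha_1^{-1}\Big(\alpha_2(Ds)e^{-\mathrm K(t-t_0)/\bar a}+se^{-t}\Big).$$

(ii) Choose $r\le r_{\mathsf s}$ so small that the closed ball of radius $\beta_{\mathsf s}(r,0)$ lies in $\Omega$ and $k_{\mathsf s}$ is bounded on histories in this ball. Put $\varepsilon=\min\{1,\alpha_1(r)\}$. By (11) and (14), the switch occurs no later than $\bar t=t_0+(c+1)/\mathrm K+\Delta$.

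Safety and boundedness of the input hold before the switch by Theorem 3, and after it by the choice of $r$. If $s\le r$, the switch occurs at time $0$. Distinguishing the cases $s\le r$ and $s>r$ gives (3) with
$$\beta(s,t)=\beta_{\mathsf s}(s,t)+\frac sr\Big(Re^{\bar t-t}+\beta_{\mathsf s}\big(r,\max\{t-\bar t,0\}\big)\Big).\qquad\blacksquare$$

### 4.3. Further Discussion

Theorem 3 allows $\mathbf G$ to vanish and $\mathbf U$ to be nonsmooth. Under the rank condition it also allows saddle points. Thus both obstructions in Remark 1 are removed. Unlike the equivalent control in [1], the term $\tilde u$ does not evaluate the drift. Its design uses the drift only through $\mathbb K_0$, $L$ and $M$.

Theorem 3 does not contain [1, Theorem 8] word for word. We assume the structure (2) and properness of $\mathbf U$, and the reaching law holds after time $t_0$ and up to $\varepsilon(t)$. The controller uses a clock and the exact values of $\tau_1,\dots,\tau_p$. Its input may be large, and in Theorem 4(i) it need not stay bounded as $t\to\infty$.

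## 5. Genericity of Delayed Transversality

In this section, $\Omega$ is bounded, $p\ge1$, $\tau=\tau_p$ and $\Theta=\{\tau\}$. Put
$$\mathbb D=\overline\Omega^{\,p+1}\times\mathbb W(\Omega),\qquad \kappa=(n+q)|\Lambda|+n.$$
Let $\mathcal G$ be the set of smooth maps $\gamma$ that differ from the zero matrix at every point of the compact set $\mathbb D$. We give $\mathcal G$ the topology of uniform convergence on $\mathbb D$ of all derivatives of order at most $\kappa$.

**Theorem 5.** *Let $n,m\ge1$ be arbitrary. The $\{\tau\}$-rank condition holds on an open and dense subset $\mathcal G^*$ of $\mathcal G$. Moreover, for each $\gamma\in\mathcal G$, we have $\gamma+P\in\mathcal G^*$ for Lebesgue almost every sufficiently small matrix polynomial $P$ of degree at most $3\kappa$.*

**Proof.** First let $m=1$. For a configuration $z$, the arguments of $\gamma$ in $X_0$ and $X_\tau$ are, respectively,
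$$A=(x^0,x^{\tau_1},\dots,x^\tau,w^0),\qquad B=(x^\tau,x^{\tau+\tau_1},\dots,x^{2\tau},w^\tau).$$
The flow of $X_\tau$ changes only $x^\tau$, along the solution of
$$\chi'=\gamma(\chi,x^{\tau+\tau_1},\dots,x^{2\tau},w^\tau),\qquad\chi(0)=x^\tau. \tag{17}$$
Let $A(s)$ be $A$ with $x^\tau$ replaced by $\chi(s)$. Since $X_\tau$ does not depend on $x^0$, the $x^0$-component of $\mathrm{ad}^k_{X_\tau}X_0$ is
$$Y_k(z)=\frac{d^k}{ds^k}\gamma(A(s))\Big|_{s=0}.$$

Let $\mathcal P$ be the space of vector polynomials of degree at most $3\kappa$. For $P\in\mathcal P$, compute $\chi$ and $Y_k$ with $\gamma+P$ in place of $\gamma$. Define the smooth map
$$\Psi(P,z,\nu)=\big(\nu^\top Y_1(z),\dots,\nu^\top Y_\kappa(z)\big)$$
on the open subset of $\mathcal P\times(\mathbb R^{n+q})^\Lambda\times S^{n-1}$ where $(\gamma+P)(B)\ne0$. We claim that $\Psi$ is a submersion.

Fix a point $(P,z,\nu)$ of this set, so that $\chi'(0)\ne0$. On the argument space of $\gamma$, define the affine function
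$$l(a_0,\dots,a_p,w)=\chi'(0)^\top(a_p-x^\tau).$$
For $k=1,\dots,\kappa$, set
$$S_k=\begin{cases}l^k,&A=B,\\ l^k\,|\cdot-B|^{2\kappa},&A\ne B.\end{cases}$$
Then $S_k\nu\in\mathcal P$. Adding a multiple of $S_k\nu$ to $P$ leaves the first $\kappa$ derivatives of $\chi$ at $0$ unchanged, for the following reasons.

- If $A=B$, then $x^{2\tau}=x^\tau$. Since $p\ge1$, the argument $a_p$ in (17) is frozen at this value. So $S_k$ vanishes there, and (17) is unchanged.
- If $A\ne B$, all derivatives of $S_k$ of order below $2\kappa$ vanish at $B$.

Consequently, the derivative of the $j$-th component of $\Psi$ in the direction $S_k\nu$ equals $\frac{d^j}{ds^j}S_k(A(s))|_{s=0}$. In both cases, $S_k(A(s))$ is a nonzero multiple of $s^k$ plus $O(s^{k+1})$. These derivatives thus form a nonsingular triangular $\kappa\times\kappa$ matrix, which proves the claim.

It follows that $\Psi^{-1}(0)$ is empty or a manifold of dimension
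$$\dim\mathcal P+(n+q)|\Lambda|+(n-1)-\kappa=\dim\mathcal P-1.$$
Its projection to $\mathcal P$ is a null set. For $P$ outside this set, $Y_1(z),\dots,Y_\kappa(z)$ span $\mathbb R^n$ at every $z$ with $(\gamma+P)(B)\ne0$.

For general $m$, apply this argument to each column. Let $\mathcal G^*$ consist of those maps in $\mathcal G$ for which the vectors $Y_1,\dots,Y_\kappa$ of all columns together span $\mathbb R^n$ at every $z\in(\overline\Omega\times\mathbb W(\Omega))^\Lambda$. This set is open by compactness. For $\gamma\in\mathcal G$ and small $P$, some column of $\gamma+P$ is nonzero at each $B\in\mathbb D$. Hence $\gamma+P\in\mathcal G^*$ for almost every small $P$, and density follows. $\blacksquare$

**Corollary 6.** *Let $\Omega$ be bounded and connected, $p\ge1$ and $\gamma\in\mathcal G^*$. For every drift $f$ for which Assumption 1 holds, the controller of Theorem 4(i) achieves safe stabilization on any given compact $\mathbb X_0\subset\Omega$. If Assumption 2 also holds, the controller of Theorem 4(ii) does so with bounded input.*

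**Proof.** Proposition 1(iii) provides a proper $\{\tau\}$-transversal $\mathbf U$ satisfying (16). Apply Theorem 4. $\blacksquare$

**Remark 2.** For $m=1$, the restriction to nowhere vanishing $\gamma$ cannot be dropped. Let $q=0$, and let $x\mapsto\gamma(x,\dots,x)$ have a nondegenerate zero in $\Omega\setminus\{0\}$. Such a zero persists under small perturbations. For $f=0$, Assumption 1 holds, but no input moves the constant history at this zero. $\square$

## 6. Application to Single-Input Systems

### 6.1. A Conflict Resolved by Delay

Let $\Omega$ be the open unit disk, $\psi(s)=4s-5s^3$ and $0\le\varrho\le0.1$. Consider
$$\dot x_1=u,\qquad\dot x_2=x_1+\psi(x_2)+\varrho\,x_1(t-\tau)\,u. \tag{18}$$

**Each objective is achievable separately.** Take $k_{\mathsf b}=-4x_1-x_2$. For histories in the closed disk with $|x(t)|=1$,
$$\tfrac12\tfrac d{dt}|x|^2\le-4+8x_2^2-5x_2^4+5\varrho\le-0.3.$$
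By continuity, all concentric disks of radius slightly below $1$ are invariant, so Assumption 1 holds. Under $k_{\mathsf s}=-6x_1-25x_2$, the linearization is delay-free and has the double eigenvalue $-1$. Assumption 2 follows from linearized stability [22].

**Without delay, the objectives conflict.** For $\tau=0$, the function $\Phi=x_2-\varrho x_1^2/2$ satisfies $\dot\Phi=x_1+\psi(x_2)$ for every input. At points of the disk with $\Phi=1/2$, we have $x_2\in[0.5,0.55]$, so $\psi(x_2)>1.3$ and $\dot\Phi>0.3$. No safe trajectory starting in $\{\Phi>1/2\}$ can approach the origin.

This obstruction is robust. Any smooth delay-free input field that is sufficiently $C^1$-close to $(1,0)^\top$ near the closed disk has a first integral $\Phi$ that is $C^1$-close to $x_2$. The same argument applies to it, and Assumptions 1 and 2 persist. Therefore Corollary 6 has no analogue for $p=0$ and $m=1$.

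**Every positive delay removes the conflict.** Let $\tau,\varrho>0$, and take $\mathbf U=-\ln(1-|x|^2)$, $\Theta=\{\tau\}$ and $\bar v=1$. Then
$$\mathbf G=\frac{2(x^0_1+\varrho\, x^0_2x_1^\tau)}{1-|x^0|^2},\qquad L_X\mathbf G=\frac{2\varrho\, x^0_2}{1-|x^0|^2}.$$
These vanish together only if $x^0=0$, so (5) holds. By Lemma 2 and Theorem 4(ii), safe stabilization on any compact $\mathbb X_0\subset\Omega$ is achieved by
$$u=-4x_1-x_2+\frac a\delta\cdot\begin{cases}1,&0\le t-t_j+\tau<\delta/2,\\-1,&\delta/2\le t-t_j+\tau\le\delta,\\-\mathbf G(Z(t)),&0\le t-t_j\le\delta,\\0,&\text{otherwise},\end{cases}$$
followed by one switch to $k_{\mathsf s}$. Here $t_j=2\tau+jT$ with $2\tau\notin T\mathbb Z$, and $a$, $T$, $\delta$ are chosen small in this order. By Remark 1, no smooth positive definite $\mathbf U(x)$ satisfies the transversality condition of [1] for (18), even away from the origin.

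### 6.2. A Delayed Chain among Obstacles

Let $n\ge2$ and let $\mathsf S$ be the shift matrix, with $\mathsf Se_k=e_{k+1}$ for $k<n$ and $\mathsf Se_n=0$. We add an arbitrary drift to a delayed chain of the kind studied in accessibility theory [12]:
$$\dot x=f(x_t)+\big(e_1+\mathsf Sx(t-\tau)\big)u.$$
Take $\Theta=\{\tau,\dots,(n-1)\tau\}$, and define $Y_0=X_0$ and $Y_k=[X_{k\tau},Y_{k-1}]$. By induction, the $x^0$-component of $Y_k$ is
$$\mathsf S^k\big(e_1+\mathsf Sx^{(k+1)\tau}\big)\in e_{k+1}+\mathrm{span}\{e_{k+2},\dots,e_n\},\qquad0\le k<n.$$
So the rank condition holds everywhere. By Proposition 1(iii) and Theorem 4, one scalar input achieves safe stabilization on compact subsets of every connected safe region for which Assumption 1 holds. No further condition on the number or shape of the obstacles is needed.

## 7. Conclusion

For input matrices of the form (2), we replaced the transversality condition of sliding mode safe stabilization by a condition that includes the directions generated through the delays. With a safety feedback, a proper sliding surface functional and unconstrained inputs, it yields the reaching law up to any prescribed positive tolerance. When the functional vanishes exactly at the origin, it also yields semi-global safe stabilization. On bounded connected regions, the condition can be met for generic nowhere vanishing input matrices with a discrete delay, even with one input. Prescribed input bounds and uncertain delays in the input matrix are not covered and remain to be studied.
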